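# A Sharp Threshold for Single-Path Learning in SBM Graphon Games with Re-Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Huo et al. (2023) learn the equilibrium of a multi-population mean-field game from one trajectory of a finite system whose network is redrawn at every step. They assume that the population update is a contraction. We determine how far this assumption can be relaxed, for entropy-regularized Lipschitz games with a small uniform lower bound on transition probabilities and blocks of size of order $n$.

For every positive symmetric block matrix, the threshold is $\kappa:=p_s/2+\lambda p_\mu=1$. Here $p_s$ and $p_\mu$ are the Lipschitz constants of the kernel in the state and in the population impact, and $\lambda$ is the Perron eigenvalue of the normalized block matrix. Sensitivity to actions plays no role.

For fixed $\kappa<1$, an $\epsilon$-equilibrium can be learned in $\mathrm{poly}(1/\epsilon)$ steps, down to $\epsilon$ of order $n^{-1/2}$. For fixed $\kappa>1$, the minimax time to reach a small constant accuracy is $e^{\Theta(n)}$. At $\kappa=1$ it is $e^{\Theta(\sqrt n)}$, provided that edge probabilities are below one and the kernel may be steeper off the set of mean-field impacts than on it. Re-sampling causes this last barrier: in two-state games without it, $\mathrm{poly}(n)$ steps suffice.

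## 1 Introduction

**Motivating Example.** In the Graphon Game with Re-Sampling (GGR-S) of Huo et al. (2023), the contacts of a finite population are redrawn from a Stochastic Block Model (SBM) at every step. Their algorithm learns the Nash equilibrium (NE) of the limiting Multi-Population Mean-Field Game (MP-MFG) from a single trajectory. Its guarantee requires
$$L_{pop}=p_s/2+p_a+p_\mu<1,$$
where $p_s,p_a,p_\mu$ are the Lipschitz constants of the kernel in the state, the action and the population impact. The mask-wearing game in their experiments has $p_s=1.2$, $p_a=0.4$ and $p_\mu=0.8$. So $L_{pop}=1.8$, and yet learning succeeds there. Some restriction is needed, because a learner who cannot reset the population sees only the impacts that the population produces. *Which restriction is the right one, and what does re-sampling cost when it is about to fail?*

The single-path guarantee of Yardim et al. (2023), on which Huo et al. build, also assumes a contractive population update. Yardim et al. (2024) show that, without stability, the mean-field equilibrium can approximate the finite game poorly and is PPAD-hard to compute. Light (2025) gives a two-state game in which fixed-point iteration fails. Aydın and Başar (2026) give spectral contraction conditions for iterative algorithms in multi-population games. In the different setting of performative prediction, Mahrous and Di Pietro (2026) prove a spectral threshold for decentralized learning. None of these works determines the time needed by the best single-path learner in a mean-field game.

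Two of our ingredients have clear precedents. Eigenvalue conditions are classical for epidemics (Ganesh et al., 2005), spin systems (Hayes, 2006) and graphon games (Parise and Ozdaglar, 2023). Our steering rule is a one-step, model-free relative of Follow-the-Virtual-Advice (Hong et al., 2023) and of align-and-steer (Yan, 2024), both designed for restless bandits with a known model.

Our contributions hold under Assumptions 1 and 2 and the conventions of Section 2.

I. *The Threshold.* Learning is possible in a time independent of $n$ when $\kappa=p_s/2+\lambda p_\mu<1$, however strongly actions affect transitions. When $\kappa>1$, every learner needs exponential time on some game. This holds even if it knows the kernel and sees every graph. The mask-wearing game has $\kappa<0.99$.

II. *The Critical Window.* Suppose that edge probabilities are below one and the kernel may be steeper off the mean-field impacts than on them. For small constant accuracy and $\kappa\ge1-n^{-1/2}$, the logarithm of the minimax time is of order $\sqrt n+n(\kappa-1)_+$. In fully connected two-state games it is of order $n(\kappa-1)_+$, up to an additive $O(\log n)$.

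III. *Fast Learning Below the Threshold.* If $\kappa<1$ and the regularization is at least a constant times $1/(1-\kappa)$, then $O(\log(1/\epsilon)/(1-\kappa))$ steps give policy error $\epsilon+O(n^{-1/2})$.

## 2 Multi-Population Mean-Field Game

**Notations.** The state space $\mathcal S$ and action space $\mathcal A$ are finite, with at least two elements each. The matrix $W_K\in(0,1]^{K\times K}$ is symmetric. Put $B=W_K/K$ and $d_k=\sum_iB_{ki}$, and let $\lambda\le1$ be the largest eigenvalue of $B$, which is also its operator norm. For ensembles $\boldsymbol\mu=(\mu^k)$ and policy profiles $\boldsymbol\pi=(\pi^k)$, write
$$\|\boldsymbol\mu\|_1=\max_k\|\mu^k\|_1,\qquad \|\boldsymbol\mu\|_*=\Big(\sum_k\|\mu^k\|_1^2\Big)^{1/2},\qquad \|\boldsymbol\pi\|_1=\max_{k,s}\|\pi^k(s)\|_1 .$$

### 2.1 Model and Equilibria

All populations share a kernel $P(\cdot|s,a,z)$ and a reward $R(s,a,z)\in[0,1]$. Both are defined for impacts $z$ in $\mathcal Z=\{z\in\mathbb R_{\ge0}^{\mathcal S}:\|z\|_1\le1\}$. The mean-field impact on population $k$ is $z^k(\boldsymbol\mu)=\sum_iB_{ki}\mu^i$. It lies in the *slice* $\mathcal Z_k=d_k\Delta(\mathcal S)$.

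**Assumption 1 (Lipschitz Continuity).** If $z,z'$ lie in the same slice, then
$$\|P(\cdot|s,a,z)-P(\cdot|s',a,z')\|_1\le p_s\mathbf 1\{s\ne s'\}+p_\mu\|z-z'\|_1 .$$
On all of $\mathcal Z$, both $P$ and $R$ are $L$-Lipschitz in $z$ for the $\ell_1$ norm.

Huo et al. also state their Lipschitz assumption on the slices. Re-sampled impacts leave the slices, so we name the global constant $L$ separately. Their mask-wearing kernel has $L=2p_\mu$. We assume nothing about the dependence on $a$.

**Assumption 2 (Positive Transitions).** $P(s'|s,a,z)\ge\delta$ for all arguments.

This is stronger than their reachability assumption. The mask-wearing kernel satisfies it with $\delta=0.1$.

Let $\mathcal M^k(\boldsymbol\mu)$ be the Markov decision process (MDP) obtained by freezing $z=z^k(\boldsymbol\mu)$. Rewards are discounted by $\gamma\in(0,1)$ and regularized by $\rho>0$ times the Shannon entropy. Write $\mathrm{br}(\mathcal M)$ for the optimal policy of an MDP $\mathcal M$, and set
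$$\mathrm{BR}(\boldsymbol\mu)^k=\mathrm{br}(\mathcal M^k(\boldsymbol\mu)),\qquad \Gamma[k](\boldsymbol\mu,\boldsymbol\pi)=\sum_{s,a}\mu^k(s)\pi^k(a|s)P(\cdot|s,a,z^k(\boldsymbol\mu)).$$

**Definition 2.1 ($\epsilon$-NE).** A pair $(\boldsymbol\pi,\boldsymbol\mu)$ is an $\epsilon$-NE if its residual
$$\mathrm{res}(\boldsymbol\pi,\boldsymbol\mu)=\max\{\|\Gamma(\boldsymbol\mu,\boldsymbol\pi)-\boldsymbol\mu\|_1,\ \|\boldsymbol\pi-\mathrm{BR}(\boldsymbol\mu)\|_1\}$$
is at most $\epsilon$. The MP-MFG NE are the pairs with residual zero.

The distance between two MDPs is $\max_{s,a}\max\{\|P(\cdot|s,a)-P'(\cdot|s,a)\|_1,|R(s,a)-R'(s,a)|\}$.

**Lemma 2.2 (Stability of Best Responses).** Let $\omega=1/(\rho(1-\gamma)^2)$. The map $\mathrm{br}$ is $\omega$-Lipschitz, and its values lie within $\omega$ of the uniform policy.

*Proof:* See Section A.1 of the Appendix.

Hence the residual is Lipschitz in the pair and in the $K$ MDPs used to compute it. Brouwer's theorem, applied to $\boldsymbol\mu\mapsto\Gamma(\boldsymbol\mu,\mathrm{BR}(\boldsymbol\mu))$, gives an NE. Every NE has $\mu^k(s)\ge\delta$.

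**Conventions.** Population $k$ has $N_k$ agents. We put $n=\min_kN_k$ and assume $N=\sum_kN_k\le\Lambda n$. We fix $\mathcal S,\mathcal A,W_K,\gamma,\rho,\Lambda$, together with
$$p_s<2,\qquad 0<\bar p\le L,\qquad 0<\delta\le(1-p_s/2)/(4|\mathcal S|).$$
The parameter $p_\mu$ ranges over $[0,\bar p]$. Positive constants $c,C,c_0,C_0,\dots$ depend only on the fixed data, and never on $p_\mu$, $n$ or $\epsilon$.

### 2.2 Steering the Population

Under a fixed policy, agents in different states take different actions. This is how $p_a$ enters $L_{pop}$. Feedback removes the effect.

**Definition 2.3 (Steering Policy).** Given a target $(\bar{\boldsymbol\pi},\bar{\boldsymbol\mu})$ and a current ensemble $\boldsymbol\mu$, let $\mathsf c^k$ be a maximal coupling of $\mu^k$ and $\bar\mu^k$. For $\mu^k(s)>0$, set
$$\pi^{\mathrm{st},k}(a|s)=\sum_{\bar s}\frac{\mathsf c^k(s,\bar s)}{\mu^k(s)}\,\bar\pi^k(a|\bar s).$$

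An agent therefore acts as its partner in the target population would. The rule uses neither $P$ nor $W_K$.

**Lemma 2.4 (Contraction Toward the Target).** With $\kappa=p_s/2+\lambda p_\mu$,
$$\|\Gamma(\boldsymbol\mu,\boldsymbol\pi^{\mathrm{st}})-\Gamma(\bar{\boldsymbol\mu},\bar{\boldsymbol\pi})\|_*\le\kappa\|\boldsymbol\mu-\bar{\boldsymbol\mu}\|_* .$$

*Proof:* See Section A.2 of the Appendix.

Always $\kappa\le L_{pop}$. For the mask-wearing game, the positive test vector $(1.4,1.3,1.5)$ shows that $\lambda<1.43/3$, so $\kappa<0.99$.

## 3 Learning Graphon Game with Re-Sampling

### 3.1 GGR-S Model

**Definition 3.1 (Finite Systems).** In *GGR-S*, a new simple graph is drawn at each time $t$. Agents of populations $k$ and $i$ are joined independently with probability $W_K(k,i)$. Agent $(k,l)$ has impact
$$z_t^{k,l}=\frac1K\sum_i\frac1{N_i}\sum_{j:\,(i,j)\sim(k,l)}\mathbf e_{s_t^{i,j}} .$$
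In the *fully connected* system, $z_t^{k,l}=z^k(\boldsymbol\mu_t)$, where $\boldsymbol\mu_t$ is the empirical ensemble. In both systems, each agent receives $R(s,a,z_t^{k,l})$ and moves according to $P(\cdot|s,a,z_t^{k,l})$, independently given the impacts and actions.

A *learner* observes all states, actions and rewards, and assigns a policy to each population at each step. It knows $\kappa$ and the fixed constants. It does not see the graphs and cannot reset the states.

Let $T^*(\epsilon)$ be the least $T\ge1$ such that some learner outputs an $\epsilon$-NE within $T$ steps with probability at least $2/3$. This must hold for every game satisfying Assumptions 1 and 2 and every initial configuration.

### 3.2 Dynamics of GGR-S

**Notations.** Let $\mathcal F_t$ be the history up to the states at time $t$. Put
$$D=\min\Big\{1,\frac1{(1-\kappa)_+\sqrt n}\Big\},\qquad H_0=n(\kappa-1)_+,\qquad H=H_0+D\sqrt n,$$
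with $D=1$ when $\kappa\ge1$.

**Lemma 3.2 (One-Step Error).** In both systems, for any $\mathcal F_t$-measurable profile $\boldsymbol\pi_t$,
$$\mathbb E\big[\|z_t^{k,l}-z^k(\boldsymbol\mu_t)\|_1^2\,\big|\,\mathcal F_t\big]\le\frac Cn,\qquad \mathbb E\big[\|\boldsymbol\mu_{t+1}-\Gamma(\boldsymbol\mu_t,\boldsymbol\pi_t)\|_*^2\,\big|\,\mathcal F_t\big]\le\frac Cn .$$
In the fully connected system, $\mathbb E[\boldsymbol\mu_{t+1}|\mathcal F_t]=\Gamma(\boldsymbol\mu_t,\boldsymbol\pi_t)$.

*Proof:* See Section B.1 of the Appendix.

**Proposition 3.3 (Reaching a Nearly Stationary Target).** Suppose $\|\Gamma(\bar{\boldsymbol\mu},\bar{\boldsymbol\pi})-\bar{\boldsymbol\mu}\|_*\le\nu$ and $0<r\le1$. Steer toward this target from any configuration, in either system. Let $E_I$ be the event $\|\boldsymbol\mu_I-\bar{\boldsymbol\mu}\|_*\le r$.

1. If $\kappa<1$ and $r\ge C(\nu+n^{-1/2})/(1-\kappa)$, then $\mathbb P(E_I)\ge3/4$ for $I=\lceil\log(8\sqrt K/r)/(1-\kappa)\rceil$.
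2. If $\nu\le1/n$ and $r\ge Cn^{-1/2}$, then $\mathbb P(E_I)\ge n^{-C}e^{-CH}$ for some $I\le Cn$. In the fully connected system with $|\mathcal S|=2$, one may replace $H$ by $H_0$.

*Proof:* See Section B.2 of the Appendix.

We next construct games for which these exponents are attained. Write $[y]_b$ for $y$ clipped to $[-b,b]$, and put $\alpha=p_s/2$ and $\theta=(1-\alpha)/4$. Let $\lambda_-=\max\{0,-\lambda_{\min}(B)\}$, which is less than $\lambda$ by the Perron–Frobenius theorem. Fix $\Delta_0\in(0,1/4]$ with $(1+\Delta_0)\lambda_-<\lambda$. Define $\beta\in[0,p_\mu]$ by
$$\kappa_0:=\alpha+\lambda\beta=\min\{\kappa,1+\Delta_0\}.$$

**Definition 3.4 (Oscillating Kernel).** Fix a surjective sign function $\chi:\mathcal S\to\{-1,1\}$ and a number $0\le\ell\le\min\{\theta,L-\bar p\}$. Put
$$y(z)=\sum_s\chi(s)z(s),\qquad \psi(z)=\min_k\big|\|z\|_1-d_k\big|,\qquad f(z)=[\beta y(z)]_\theta+\ell\,[y(z)]_{\psi(z)} .$$
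Whatever the action, the sign of the next state has mean $-\alpha\chi(s)-f(z)$. Given its sign, the next state is uniform.

The $\ell_1$ distance between two such laws equals the difference of their means. The function $\psi$ vanishes on the slices, and $(y,b)\mapsto[y]_b$ is 1-Lipschitz in the maximum norm. So Assumption 1 holds. Since $|f|\le2\theta$, each sign has probability at least $\theta$, and Assumption 2 holds as well.

The first term of $f$ sustains a period-two oscillation along the Perron vector. The second term is invisible to both the MP-MFG and the fully connected system. A re-sampled impact, however, misses the slices by order $n^{-1/2}$, and the second term turns this into a steady outward push.

**Proposition 3.5 (Trapping).** Start all agents in states of sign $+1$, and consider either of two cases.

- *Case I:* $\ell=0$, in either system. Put $(\mathsf H,\mathsf D)=(H_0,1)$.
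- *Case II:* $\ell=\min\{\theta,L-\bar p\}>0$, in GGR-S, with all entries of $W_K$ below one. Put $(\mathsf H,\mathsf D)=(H,D)$.

There is $c_1\in(0,1/4]$ such that, for every $T\ge1$,
$$\mathbb P\big(|y(z_t^{k,l})|<c_1\mathsf D\text{ for some agent and some }t<T\big)\le CnTe^{-c\mathsf H}.$$

*Proof:* See Section B.3 of the Appendix.

### 3.3 Sample-Based Learning with Finite Agents

The learner steers toward each candidate equilibrium in turn, and tests the candidate whenever the population is close to it.

**Algorithm 1 (Steer and Probe).** The inputs are a radius $r<\delta$, integers $M$ and $J$, and a finite grid $\mathcal N$ of pairs with $\bar\mu^k(s)\ge\delta$. For each $(\bar{\boldsymbol\pi},\bar{\boldsymbol\mu})\in\mathcal N$:

1. Repeat for $J$ steps:
   - If $\|\boldsymbol\mu_t-\bar{\boldsymbol\mu}\|_*>r$, play the steering policy.
   - Otherwise, take the next triple $(k,s,a)$ in cyclic order and let everyone play $a$. Record the reward and next state of the first agent of population $k$ in state $s$. Such an agent exists because $r<\delta$.
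2. If every triple has at least $M$ records, estimate the MDPs $\mathcal M^k(\bar{\boldsymbol\mu})$ from the first $M$. Return the candidate if its estimated residual is at most $\epsilon/2$.

**Theorem 3.6 (Minimax Learning Time).** Under Assumptions 1 and 2 and the conventions of Section 2, let $0<\epsilon\le1$.

**(a)** If $\kappa<1$ and $\epsilon\ge C/((1-\kappa)\sqrt n)$, then in both systems
$$T^*(\epsilon)\le\Big(\frac2{(1-\kappa)\epsilon}\Big)^{C}.$$

**(b)** If $\epsilon\ge Cn^{-1/2}$, then $T^*(\epsilon)\le n^Ce^{CH}$ in both systems. In the fully connected system with $|\mathcal S|=2$, $T^*(\epsilon)\le n^Ce^{CH_0}$.

**(c)** If $\epsilon\le c$, then $T^*(\epsilon)\ge cn^{-1}e^{cH_0}$ in both systems.

**(d)** Suppose $L>\bar p$ and all entries of $W_K$ are below one. If $\epsilon\le cD$, then $T^*(\epsilon)\ge cn^{-1}e^{cH}$ in GGR-S.

The games used in (c) and (d) have a unique NE. Both lower bounds persist if the learner knows $P$, sees every graph, chooses each agent's action separately, and only has to achieve $\|\boldsymbol\pi-\boldsymbol\pi^*\|_1\le\epsilon$.

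*Proof:* See Sections C.1 and C.2 of the Appendix.

Under the hypotheses of (d), for $Cn^{-1/2}\le\epsilon\le cD$, the two bounds give
$$cH-C\log n\le\log T^*(\epsilon)\le CH+C\log n .$$
For a small fixed $\epsilon$ and large $n$, the time $T^*(\epsilon)$ is as follows.

| | GGR-S, under the hypotheses of (d) | Fully connected, two states |
|---|---|---|
| fixed $\kappa<1$ | $O(1)$ | $O(1)$ |
| $\kappa=1$ | $e^{\Theta(\sqrt n)}$ | $n^{O(1)}$ |
| fixed $\kappa>1$ | $e^{\Theta(n)}$ | $e^{\Theta(n)}$ |

Parts (a) and (d) also locate the error floor. If $n^{-1/2}\le1-\kappa=o(1/\log n)$, the best accuracy attainable in polynomial time is of order $1/((1-\kappa)\sqrt n)$.

Algorithm 1 searches exhaustively, because no contraction of the best response is assumed. Under strong regularization the search is unnecessary.

**Theorem 3.7 (Fast Learning Below the Threshold).** Under Assumptions 1 and 2, there are constants $C_0,C$, independent of $\rho$, such that the following holds in both systems. Suppose $\kappa<1$ and $\rho\ge C_0/(1-\kappa)$. Start from the uniform policy. After each step, let each population switch to the optimal policy of the MDP estimated from its $N_k$ latest transitions. Then the NE is unique, and
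$$\mathbb E\|\boldsymbol\pi_T-\boldsymbol\pi^*\|_1\le C\Big(\frac{1+\kappa}2\Big)^T+\frac C{\sqrt n}.$$

*Proof:* See Section C.3 of the Appendix.

This algorithm uses the transitions of all agents, whereas the $\tilde O(\epsilon^{-2})$ bound of Huo et al. uses one agent per population.

## 4 Discussion

Within our class, the condition $L_{pop}<1$ can be weakened to $\kappa<1$, and no algorithm can go past $\kappa=1$ in subexponential time. The obstacle is specific to single-path learning. With a simulator that accepts arbitrary ensembles, the test in Algorithm 1 can be run directly on each grid point, using $(2/\epsilon)^C$ queries for any $\kappa$.

The threshold is the same if one requires $L=\bar p$, since part (c) covers that case. The $\sqrt n$ exponent is proved only for $L>\bar p$. We do not determine the critical time when $L=\bar p$, or in fully connected systems with three or more states. The exponent $C$ in part (a) depends on $K$, $|\mathcal S|$ and $|\mathcal A|$, and we have not optimized it.

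## References

Aydın, U. and Başar, T. (2026). Variational contraction conditions for iterative algorithms in multi-population discrete-time regularized mean-field games. arXiv:2605.23906.

Ganesh, A., Massoulié, L., and Towsley, D. (2005). The effect of network topology on the spread of epidemics. *INFOCOM*.

Hayes, T. (2006). A simple condition implying rapid mixing of single-site dynamics on spin systems. *FOCS*.

Hong, Y., Xie, Q., Chen, Y., and Wang, W. (2023). Restless bandits with average reward: Breaking the uniform global attractor assumption. arXiv:2306.00196.

Huo, P., Peralta, O., Guo, J., Xie, Q., and Minca, A. (2023). Reinforcement learning for SBM graphon games with re-sampling. arXiv:2310.16326.

Light, B. (2025). Computing and learning stationary mean field equilibria with low-dimensional interactions: Algorithms and applications. arXiv:2502.12024.

Mahrous, A. and Di Pietro, R. (2026). The reflexivity threshold: A phase transition for multi-agent performative prediction. arXiv:2610.29577.

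Parise, F. and Ozdaglar, A. (2023). Graphon games: A statistical framework for network games and interventions. *Econometrica*.

Yan, C. (2024). An optimal-control approach to infinite-horizon restless bandits: Achieving asymptotic optimality with minimal assumptions. arXiv:2403.11913.

Yardim, B., Cayci, S., Geist, M., and He, N. (2023). Policy mirror ascent for efficient and independent learning in mean field games. *ICML*.

Yardim, B., Goldman, A., and He, N. (2024). When is mean-field reinforcement learning tractable and relevant? *AAMAS*.

# Supplementary Materials

## A Best Responses and Steering

### A.1 Proof for Lemma 2.2

The optimal policy is the softmax of $q/\rho$, where
$$q=R+\gamma PV,\qquad V(s)=\rho\log\sum_ae^{q(s,a)/\rho}.$$
The values of $V$ lie between $\rho\log|\mathcal A|/(1-\gamma)$ and $(1+\rho\log|\mathcal A|)/(1-\gamma)$. So $V$, and hence $q$, has oscillation at most $1/(1-\gamma)$. For two MDPs at distance $e$,
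$$\|q-q'\|_\infty\le e+\frac{\gamma e}{2(1-\gamma)}+\gamma\|q-q'\|_\infty ,$$
which gives $\|q-q'\|_\infty\le e/(1-\gamma)^2$.

The derivative of the softmax in direction $v$ has $\ell_1$ norm $\sum_a\pi(a)|v_a-\langle\pi,v\rangle|\le\|v\|_\infty$. This proves the first claim. Comparing $q$ with a constant function proves the second. ∎

### A.2 Proof for Lemma 2.4

Let $x_k=\|\mu^k-\bar\mu^k\|_1$. Draw $(s,\bar s)\sim\mathsf c^k$ and then $a\sim\bar\pi^k(\cdot|\bar s)$. The pair $(s,a)$ is distributed as under $(\mu^k,\pi^{\mathrm{st},k})$, and $(\bar s,a)$ as under $(\bar\mu^k,\bar\pi^k)$. Moreover $\mathbb P(s\ne\bar s)=x_k/2$.

The two impacts lie in $\mathcal Z_k$ and differ by at most $(Bx)_k$. By Assumption 1, the $k$-th block of the difference has norm at most $\frac{p_s}2x_k+p_\mu(Bx)_k$. Take Euclidean norms over $k$. ∎

## B Analysis of GGR-S Dynamics

### B.1 Proof for Lemma 3.2

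Condition on $\mathcal F_t$. In GGR-S, each coordinate of $z_t^{k,l}$ is a sum of independent terms whose squared ranges total at most $1/n$. The same is true of any signed sum of coordinates. The mean of $z_t^{k,l}$ differs from $z^k(\boldsymbol\mu_t)$ only through the missing self-loop, by at most $1/n$. This gives the first bound.

Given the graph as well, the agents move independently. So $\mu_{t+1}^k$ has mean squared $\ell_1$ distance at most $|\mathcal S|/n$ from its conditional mean. That mean is within $\frac L{N_k}\sum_l\|z_t^{k,l}-z^k(\boldsymbol\mu_t)\|_1$ of $\Gamma[k](\boldsymbol\mu_t,\boldsymbol\pi_t)$. This gives the second bound. In the fully connected system, the last sum is zero. ∎

### B.2 Proof for Proposition 3.3

Put $X_t=\boldsymbol\mu_t-\bar{\boldsymbol\mu}$ and $g_t=\Gamma(\boldsymbol\mu_t,\boldsymbol\pi_t^{\mathrm{st}})-\bar{\boldsymbol\mu}$. By Lemma 2.4, $\|g_t\|_*\le\kappa\|X_t\|_*+\nu$.

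**A change of measure.** For deterministic $\eta_t\in[0,\delta]$, let $\mathbb Q$ be the law of the system in which population $k$ uses the kernel $P-\eta_tg_t^k$ at time $t$. This is a valid kernel, since $g_t^k$ is a difference of probability vectors. Bounding relative entropy by $\chi^2$ divergence and using the chain rule,
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac N\delta\sum_{t<I}\eta_t^2\,\mathbb E_{\mathbb Q}\|g_t\|_*^2 .\tag{1}$$
Under $\mathbb Q$ we have $X_{t+1}=(1-\eta_t)g_t+w_t$. The proof of Lemma 3.2 gives $\mathbb E_{\mathbb Q}[\|w_t\|_*^2|\mathcal F_t]\le C/n$. So $m_t=(\mathbb E_{\mathbb Q}\|X_t\|_*^2)^{1/2}$ satisfies $m_0\le2\sqrt K$ and
$$m_{t+1}\le(1-\eta_t)(\kappa m_t+\nu)+Cn^{-1/2}.\tag{2}$$

**Part 1.** Take $\eta_t=0$. Then
$$m_I\le2\sqrt K\kappa^I+\frac{\nu+Cn^{-1/2}}{1-\kappa}\le\frac r2,$$
and Chebyshev's inequality gives the claim.

**Part 2.** For any law $\mathbb Q$, data processing gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E_I)\log(1/\mathbb P(E_I))-\log2$. It therefore suffices to find $\mathbb Q$ with $m_I\le r/2$ and relative entropy at most $C(H+\log n)$. In the fully connected two-state case we need $C(H_0+\log n)$.

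Put $\Delta=(\kappa-1)_+$. If $\Delta>\delta/4$, take $I=1$ and draw the next states independently from the $\bar\mu^k$. This costs at most $N\log(1/\delta)\le CH_0$ and gives $m_1\le Cn^{-1/2}$.

Now suppose $\Delta\le\delta/4$. Define $b(x)=C_0n^{-1/2}$ in general, and $b(x)=C_0/(nx)$ in the fully connected two-state case. If $m_t\le x\le2\sqrt K$, then
$$m_{t+1}\le(1-\eta_t)(1+\Delta)x+b(x).\tag{3}$$
In general this follows from (2). In the special case, $\|\cdot\|_*$ is a Euclidean norm on differences of ensembles, and $w_t$ is conditionally centered. Hence $m_{t+1}^2\le y^2+C/n$, where $y=(1-\eta_t)(1+\Delta)x\ge x/2$. Taking square roots gives (3).

Choose $x_{\min}=C_1n^{-1/2}$ so that $b(x)\le\delta x/4$ for $x\ge x_{\min}$. Start from any $x_0\in[m_0,2\sqrt K]$. While $x_t\ge x_{\min}$, set
$$u_t=\Delta x_t+b(x_t),\qquad \eta_t=\frac{2u_t}{(1+\Delta)x_t}\le\delta,\qquad x_{t+1}=x_t-u_t\ge\frac{x_t}2 .$$
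By (3), $m_t\le x_t$ throughout. Each step lowers $x_t$ by at least $c/n$. So after at most $Cn$ steps we have $m_t\le x_{\min}\le r/2$.

Since $\mathbb E_{\mathbb Q}\|g_t\|_*^2\le Cx_t^2$, inequality (1) gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le Cn\sum_tu_t(x_t-x_{t+1})\le Cn\int_{x_{\min}/2}^{x_0}\big(\Delta x+b(x)\big)\,dx .$$
This is at most $C(H_0+\log n)$ in the special case, and at most $C(H_0+x_0\sqrt n)$ in general.

If $D=1$, take $x_0=2\sqrt K$. If $D<1$, then $1-\kappa>n^{-1/2}$, and we first run $\lceil\sqrt n\log n\rceil$ steps with $\eta_t=0$. These steps cost nothing, and by (2) they allow us to start from $x_0\le CD$. In both cases $x_0\sqrt n\le CH$. ∎

### B.3 Proof for Proposition 3.5

We may assume that $\mathsf H$ exceeds a large constant, since otherwise the bound is trivial. Then $n$ and $\mathsf D\sqrt n$ are large. In Case I we also have $\kappa>1$. Whenever $\kappa>1$, we have $\kappa_0-1\ge c(\kappa-1)$.

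Let $v$ be the Perron vector of $B$, with largest entry $1$ and smallest entry $v_*>0$. Let $r=c_3\mathsf D$, where $c_3\le\theta/4$ is chosen in Step 2. Put
$$\bar u=\frac{rv_*}2,\qquad r_1=\lambda\bar u,\qquad \xi_t^k=(-1)^t\sum_s\chi(s)\mu_t^k(s),\qquad u_t=(rv-\xi_t)_+ .$$
We take $c_1\mathsf D=r_1/2$. Note that $u_0=0$. Let $\tau$ be the first time at which $\|u_t\|_2>\bar u$.

**Step 1: the drift.** Condition on $\mathcal F_t$, with $t<\tau$. Then $rv/2\le rv-u_t\le\xi_t$. So the vector $\underline y=B(rv-u_t)$ satisfies $r_1\le\underline y_k\le\lambda r$ and $\underline y\le B\xi_t$.

For an agent $(k,l)$, put $Y=(-1)^ty(z_t^{k,l})$ and $\zeta=Y-\mathbb EY$. By Section B.1 and Hoeffding's inequality,
$$Y\ge\underline y_k-\tfrac1n+\zeta,\qquad \mathbb E\zeta^2\le\tfrac1n,\qquad \mathbb P(\zeta\le-x)\le e^{-2nx^2}.\tag{4}$$
Clipping is an odd function, so
$$\mathbb E\xi_{t+1}^k=\alpha\xi_t^k+\frac1{N_k}\sum_l\mathbb E\big([\beta Y]_\theta+\ell[Y]_\psi\big),\qquad \psi=\psi(z_t^{k,l}).$$

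We use the inequality $(x-b)_+\le x^2/(4b)$ for $b>0$. Since $\beta\underline y_k\le\theta/2$,
$$\mathbb E[\beta Y]_\theta\ge\beta\underline y_k-\beta/n-\mathbb E(\beta\zeta-\theta/2)_+\ge\beta\underline y_k-C/n .$$
In Case II, since $1/n\le r_1/4$,
$$[Y]_\psi\ge\min\{r_1/2,\psi\}-(r_1/2-Y)_+\ge\min\{r_1/2,\psi\}-\zeta^2/r_1 .$$

The mass $\|z_t^{k,l}\|_1$ contains an independent summand $\mathrm{Bin}(n',w)/(Kn)$, coming from the smallest population. Here $n'\ge n-1$, and $w\in(0,1)$ is an entry of $W_K$. The atoms of this binomial are at most $Cn^{-1/2}$. For a small constant $c'$, therefore,
$$\mathbb P(\psi\le c'n^{-1/2})\le K(2c'K\sqrt n+1)\,Cn^{-1/2}\le1/2 .$$
As $r_1\sqrt n$ is large, it follows that $\mathbb E[Y]_\psi\ge c'n^{-1/2}/4$. With $G=\alpha\,\mathrm{Id}+\beta B$, we obtain
$$\mathbb E[\xi_{t+1}|\mathcal F_t]\ge G(rv-u_t)+b\mathbf 1,\tag{5}$$
where $b=-C/n$ in Case I and $b=c_2n^{-1/2}$ in Case II. The constant $c_2$ does not depend on $c_3$.

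**Step 2: the deficit contracts.** Let $\eta=(\kappa_0-1)/2$ in Case I. In Case II, take $c_3\le c_2/2$ and let $\eta=(\kappa_0-1)_++b/r$. In both cases $0<\eta\le1/2$ and $\eta nr^2\ge c\mathsf H$. We claim that, for every $k$,
$$(\kappa_0-1)rv_k+b\ \ge\ b':=\bar u\big((\kappa_0-1)_++\eta\big).$$
In Case I, this holds because $n(\kappa_0-1)$ is large. In Case II, $b'=(\kappa_0-1)_+rv_*+bv_*/2$, and the claim follows from $(1-\kappa_0)_+r\le c_3n^{-1/2}\le b/2$.

Put $h_t=rv-\mathbb E[\xi_{t+1}|\mathcal F_t]$. Since $Gv=\kappa_0v$, inequality (5) gives $h_t\le Gu_t-b'\mathbf 1$.

For any vector $g$, we have $\|(g-b'\mathbf 1)_+\|_2\le(\|g\|_2-b')_+$. Indeed, if $p=(g-b'\mathbf 1)_+$ is nonzero, then
$$\|g\|_2\|p\|_2\ge\langle g,p\rangle=\|p\|_2^2+b'\|p\|_1\ge(\|p\|_2+b')\|p\|_2 .$$
The operator norm of $G$ is $\kappa_0$, and $\|u_t\|_2\le\bar u$. Hence
$$\|(h_t)_+\|_2\le(\kappa_0\|u_t\|_2-b')_+\le(1-\eta)\|u_t\|_2 .\tag{6}$$

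**Step 3: the noise.** Let $w_t=\mathbb E[\xi_{t+1}|\mathcal F_t]-\xi_{t+1}$ and fix $\phi\in\mathbb R^K$. Given the graph, the coordinates of $\xi_{t+1}$ are averages of independent signs, so Hoeffding's lemma applies.

The conditional mean of $\langle\phi,\xi_{t+1}\rangle$ given the graph depends on at most $N^2$ independent edges. Each edge changes it by at most $2L\|\phi\|_2/n^2$. By McDiarmid's inequality, a function $F$ of independent variables with bounded differences $c_i$ satisfies $\mathbb Ee^{F-\mathbb EF}\le e^{\sum c_i^2/8}$. Combining the two bounds,
$$\mathbb E[e^{\langle\phi,w_t\rangle}|\mathcal F_t]\le e^{\sigma^2\|\phi\|_2^2/2},\qquad\sigma^2=C/n .$$

Set $\vartheta=\eta/(2\sigma^2)$ and $V_t=e^{\vartheta\|u_t\|_2^2}$. Since $u_{t+1}=(h_t+w_t)_+$, we have $\|u_{t+1}\|_2\le\|(h_t)_++w_t\|_2$. Write $e^{\vartheta\|x\|_2^2}=\mathbb Ee^{\sqrt{2\vartheta}\langle Z,x\rangle}$ for a standard Gaussian vector $Z$, and integrate first over $w_t$. For $t<\tau$, inequality (6) gives
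$$\mathbb E[V_{t+1}|\mathcal F_t]\le(1-\eta)^{-K/2}\exp\Big(\frac{\vartheta\|(h_t)_+\|_2^2}{1-\eta}\Big)\le2^{K\eta}V_t^{1-\eta}\le V_t+2^K .$$
Thus $\mathbb EV_{T\wedge\tau}\le1+2^KT$, and
$$\mathbb P(\tau\le T)\le(1+2^KT)e^{-\vartheta\bar u^2}\le CTe^{-c\mathsf H}.$$

**Step 4: individual impacts.** For $t<\tau$, (4) shows that a given agent has $Y<r_1/2$ with probability at most $e^{-nr_1^2/8}$. Also $nr_1^2\ge c\mathsf H$, because $H\le CnD^2$. A union bound over agents and times completes the proof. ∎

## C Learning GGR-S

### C.1 Proof for Theorem 3.6(a) and (b)

Take $r=c_0\epsilon$, with $c_0$ small. Let $\nu=c(1-\kappa)r$ in (a), and $\nu=1/n$ in (b). Choose a grid $\mathcal N$ of mesh $c\nu$, which has at most $(C/\nu)^C$ points. Some grid point near an NE then has residual at most $\nu/\sqrt K\le\epsilon/4$. Call it the *good* candidate.

**Accuracy.** By Lemma 3.2, each record has conditional mean within $L(r+Cn^{-1/2})$ of the corresponding entry of $\mathcal M^k(\bar{\boldsymbol\mu})$. Take $M=\lceil C\epsilon^{-2}\log(C|\mathcal N|)\rceil$. Apply Azuma's inequality to the first $M$ centered records of each candidate and triple, padding with zeros if there are fewer.

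By a union bound and Lemma 2.2, with probability at least $5/6$ every estimated residual is within $\epsilon/4$ of the true one. On this event, any returned pair is an $\epsilon$-NE. The good candidate is accepted if it collects enough records.

**Records.** Proposition 3.3 applies to the good candidate. Let $I$ be its upper bound on the number of steps, and $p_{\rm hit}$ its lower bound on the probability. Each block of $I+1$ steps then contains a probe with conditional probability at least $p_{\rm hit}$.

The expected number of blocks needed for $M'=MK|\mathcal S||\mathcal A|$ probes is at most $M'/p_{\rm hit}$. Take $J=(I+1)\lceil6M'/p_{\rm hit}\rceil$. By Markov's inequality, the good candidate collects enough records with probability at least $5/6$.

The algorithm therefore succeeds with probability at least $2/3$, in at most $|\mathcal N|J$ steps. Parts 1 and 2 of Proposition 3.3 give (a) and (b), respectively. ∎

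### C.2 Proof for Theorem 3.6(c) and (d)

Use the kernel of Definition 3.4, in Case I for (c) and Case II for (d). Fix an action $a_1$, and define two rewards
$$R_\pm(s,a,z)=\tfrac12\pm\min\{1,L\}\,\mathbf 1\{a=a_1\}\,\big(c_1\mathsf D-|y(z)|\big)_+ .$$
Both games satisfy Assumptions 1 and 2.

**Every $\epsilon$-NE has small $|y|$.** For an $\epsilon$-NE, put $x_k=\sum_s\chi(s)\mu^k(s)$ and $g=[\beta Bx]_\theta$, clipped coordinatewise. The map $\Gamma$ sends $x$ to $-\alpha x-g$. So $p=(1+\alpha)x+g$ satisfies $\|p\|_2\le\sqrt K\epsilon$. Moreover,
$$\|g\|_2^2\le\beta\langle g,Bx\rangle=\frac{\beta}{1+\alpha}\big(\langle g,Bp\rangle-\langle g,Bg\rangle\big)\le\beta\lambda\|g\|_2\|p\|_2+\beta\lambda_-\|g\|_2^2 .$$
Here $\beta\lambda\le1+\Delta_0$ and $\beta\lambda_-\le(1+\Delta_0)\lambda_-/\lambda<1$. Hence $\|g\|_2\le C\epsilon$ and $\|x\|_2\le C\epsilon$. It follows that $|y(z^k(\boldsymbol\mu))|\le C\epsilon$ for all $k$.

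For $\epsilon=0$ we get $x=0$. A stationary ensemble is uniform within each sign class, so the NE is unique.

**The two games need different answers.** Transitions ignore actions, so the best response is the softmax of $R_\pm/\rho$. If $\epsilon\le c\mathsf D$, then at every $\epsilon$-NE
$$\pm\big(\mathrm{BR}(\boldsymbol\mu)^k(a_1|s)-1/|\mathcal A|\big)\ge c'\mathsf D>\epsilon .$$
A correct output must therefore give $a_1$ probability above $1/|\mathcal A|$ under $R_+$, and below $1/|\mathcal A|$ under $R_-$. The same holds for any policy within $\epsilon$ of $\boldsymbol\pi^*$.

**The two games look alike.** The law of the states and graphs depends neither on the learner nor on the reward. Run both games with the same states, graphs and learner randomness. Outside the event in Proposition 3.5, every observed reward equals $1/2$, so the two outputs coincide.

The two success probabilities thus sum to at most $1+CnTe^{-c\mathsf H}$. If both are at least $2/3$, then $T\ge cn^{-1}e^{c\mathsf H}$. ∎

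### C.3 Proof for Theorem 3.7

Constants in this section do not depend on $\rho$. By hypothesis, $\omega\le c(1-\kappa)$, with $c$ as small as we wish. Estimates at unvisited state-action pairs may be arbitrary valid entries. By Lemma 2.2, every policy played gives each action probability at least $1/(2|\mathcal A|)$.

Fix an NE $(\boldsymbol\pi^*,\boldsymbol\mu^*)$, and let $\boldsymbol\pi^{\mathrm{st}}$ steer toward it. The action distributions of $\pi^{*,k}$ at any two states differ by at most $2\omega$. Therefore
$$\sum_s\mu^k(s)\|\pi^{\mathrm{st},k}(s)-\pi^{*,k}(s)\|_1\le\omega\|\mu^k-\mu^{*,k}\|_1 .$$
Together with Lemma 2.4, this gives, for every $(\boldsymbol\pi,\boldsymbol\mu)$,
$$\|\Gamma(\boldsymbol\mu,\boldsymbol\pi)-\boldsymbol\mu^*\|_*\le(\kappa+\omega)\|\boldsymbol\mu-\boldsymbol\mu^*\|_*+\sqrt K\|\boldsymbol\pi-\boldsymbol\pi^*\|_1 .\tag{7}$$
For $\boldsymbol\pi=\mathrm{BR}(\boldsymbol\mu)$, the right side is at most $(\kappa+C\omega)\|\boldsymbol\mu-\boldsymbol\mu^*\|_*$. This proves uniqueness.

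Put $e_t=\mathbb E\|\boldsymbol\mu_t-\boldsymbol\mu^*\|_*$ and $f_t=\mathbb E\|\boldsymbol\pi_t-\boldsymbol\pi^*\|_1$. By (7) and Lemma 3.2,
$$e_{t+1}\le(\kappa+\omega)e_t+\sqrt Kf_t+Cn^{-1/2}.$$

Suppose $\|\boldsymbol\mu_t-\boldsymbol\mu^*\|_*\le\delta/2$. Then the number $j$ of agents of population $k$ who play a given pair $(s,a)$ is binomial, with mean at least $cn$. Condition on the actions. The argument of Section B.1 bounds the expected estimation error at that pair, relative to $\mathcal M^k(\boldsymbol\mu_t)$, by $C((1+j)^{-1/2}+n^{-1/2})$. Since $\mathbb E(1+j)^{-1}\le1/\mathbb Ej$, this averages to at most $Cn^{-1/2}$.

If instead $\|\boldsymbol\mu_t-\boldsymbol\mu^*\|_*>\delta/2$, the error is at most $2\le(4/\delta)\|\boldsymbol\mu_t-\boldsymbol\mu^*\|_*$. In both cases, $\mathcal M^k(\boldsymbol\mu_t)$ is within $L\|\boldsymbol\mu_t-\boldsymbol\mu^*\|_*$ of $\mathcal M^k(\boldsymbol\mu^*)$. Lemma 2.2 now gives
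$$f_{t+1}\le C\omega(e_t+n^{-1/2}).$$

Consequently $\Phi_t=e_t+2\sqrt Kf_t$ satisfies $\Phi_{t+1}\le\frac{1+\kappa}2\Phi_t+Cn^{-1/2}$. Iterating, and substituting into the last display,
$$f_{t+1}\le C\omega\Big(\Big(\frac{1+\kappa}2\Big)^t+\frac1{(1-\kappa)\sqrt n}\Big).$$
The theorem follows from $\omega\le c(1-\kappa)$. ∎
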